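# Sharp Limits for Inference on the LATE through Compliance Capping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting observations by predicted compliance can make instrumental variables estimates more precise, but it changes the estimand when treatment effects vary. We determine how much compliance information can improve inference on the local average treatment effect (LATE) itself. We assume a binary instrument randomized with known probability, a binary treatment, monotonicity and bounded outcomes, and we require validity under every such distribution.

We derive the power envelope of all valid one-sided tests at any instrument strength, up to a uniform error that decays as the inverse square root of an effective sample size. The envelope is attained by capping residuals from one side, at a level that increases with the probability of being a complier given covariates, treatment and outcome.

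At a fixed nondegenerate distribution, this yields an efficiency bound for each end of a confidence interval. Neither exceeds the semiparametric bound, and at least one is strictly smaller exactly when the complier-free region of the data contains residual noise. If that region is open up to a null set, an interval with finite-sample coverage asymptotically comes within any prescribed factor $1+\varepsilon$ of both bounds, without smoothness or rate conditions. No procedure does so with $\varepsilon=0$ at all such distributions.

Finally, for any given first stage, we find the order of the shortest expected length in the worst case over outcome distributions. Beating the usual rate requires treatment receipt, and not only compliance, to be predictable.

## 1 Introduction

Experiments with imperfect compliance identify the average treatment effect among compliers (Imbens and Angrist, 1994), but often with little precision. If a share $\bar\alpha$ of the population complies, the usual interval for this local average treatment effect (LATE) has length of order $1/(\bar\alpha\sqrt n)$. An experiment run on the compliers alone would achieve $1/\sqrt{\bar\alpha n}$.

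Coussens and Spiess (2021) narrow this gap by weighting the instrumental variables (IV) estimator by estimated compliance, and they provide inference when the weights come from machine learning. Under general effect heterogeneity, their intervals cover a reweighted LATE. This leaves open whether compliance information can improve inference on the original parameter. Standard theory suggests that it cannot: the semiparametric efficiency bound for the LATE (Frölich, 2007) is attained by regression adjustment, and makes no further use of who is likely to comply.

In this paper we show that it can, and we find the limit of the improvement. The optimal procedure caps residuals where weighting would rescale them.

To see the idea, consider a covariate group that appears to contain no compliers. Dropping it is not safe. If the group includes both always-takers and never-takers, the data cannot rule out a complier share of order $n^{-1/2}$, which is enough to move the LATE by a standard error. Suppose instead that, within the group, we set positive residuals of treated units and negative residuals of untreated units to zero. If the group has no compliers, this changes both arms of the experiment in the same way, so it removes noise and leaves the signal intact. If the group does have compliers, it can only understate their treatment effects. A lower confidence bound is valid in both cases, and the reverse operation gives an upper bound.

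Our main result, Theorem 1, shows that a refinement of this operation is optimal among all valid tests. It gives the highest attainable power against each distribution, with an error bound that also covers weak instruments. The optimal cap is an increasing function of the probability of compliance given covariates, treatment *and outcome*.

We then specialize to a fixed distribution with nondegenerate complier outcomes. Theorem 2 replaces the semiparametric variance by two variances, one for each end of the interval. On average they omit at least half of the noise contributed by the complier-free region. Theorem 3 gives a feasible interval that comes within any factor $1+\varepsilon$ of both, provided that this region is open up to a null set.

We finally ask when the gain is more than a constant factor. Theorem 4 gives the optimal order of expected length for any first stage, in the worst case over outcome distributions, and an interval that turns any compliance ranking and treatment classifier into a guarantee of the same form.

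**Related literature.** Weighting or selecting on compliance goes back to Joffe and Brensinger (2003). It is developed by Huntington-Klein (2020), Coussens and Spiess (2021), Pashley, Keele and Miratrix (2023), and Abadie, Gu and Shen (2024). Yu (2026) studies inference on the weighted estimands that learned instruments produce. Closest in aim are Hazard and Löwe (2025), who use covariates to restrict estimation to a subpopulation with nonzero compliance, and Carter et al. (2025), who screen participants before randomization. Such restrictions preserve the LATE when they retain all compliers. Our intervals are valid whether or not compliers are misclassified.

For the unweighted LATE, Ma (2023) obtains uniformly valid confidence sets by inverting the efficient score, in the manner of Anderson and Rubin (1949). Smucler, Lanni and Masip (2025) show that these sets are asymptotically no longer than Wald intervals built on regular asymptotically linear estimators. We compare against all valid procedures, and find that monotonicity can then allow shorter intervals.

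The source of the gain is the set of inequalities that Balke and Pearl (1997) and Kitagawa (2015) derive from the IV assumptions. Imbens and Rubin (1997) and Cheng et al. (2009) use the underlying mixture structure to improve point estimates. The outcome-dependent compliance probability appears in Abadie, Angrist and Imbens (2002).

Several of our tools have precedents. Censored statistics arise from least favorable distributions in Huber (1965). The reduction of a convex hypothesis to its nearest point underlies Donoho (1994) and Armstrong and Kolesár (2018). Van der Vaart (1989) and Rieder (2002) study information bounds over convex tangent cones, and Rieder shows that one-sided inference can benefit from the cone. Obtaining validity for any learner from a pointwise inequality parallels the dual bounds of Ji, Lei and Spector (2023) for partially identified parameters. Our selection of complier-free cells resembles moment selection (Andrews and Soares, 2010). Romano and Wolf (2000) combine finite-sample coverage with asymptotic efficiency for a bounded mean.

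**Contribution.** Relative to this work, we solve for the least favorable distribution and the optimal test in the nonparametric LATE model with covariates. We derive the resulting efficiency bounds and rates, and we construct intervals that approach them while keeping finite-sample coverage of the LATE. Proofs are in the appendix.

## 2 IV Inference with Oracle Compliance Caps

We observe $n$ iid draws of a binary instrument $Z$ and of $W=(X,D,Y)$, where the treatment $D$ is binary. Covariates take values in $[0,1]^{d_X}$, which is without loss after a coordinatewise transformation. We assume:

1. *Exclusion:* $D=D(Z)$ and $Y=Y(D)$.
2. *Random assignment:* $Z$ is independent of $(X,D(0),D(1),Y(0),Y(1))$, and $p=P(Z=1)\in(0,1)$ is known.
3. *Monotonicity:* $D(1)\ge D(0)$.
4. *Bounded outcomes:* $Y(0),Y(1)\in[0,1]$.

Let $\mathcal P$ be the set of distributions of $(Z,W)$ that arise in this way. Write $\mathcal C=\{D(1)>D(0)\}$, $\alpha(X)=P(\mathcal C\mid X)$ and $\bar\alpha=P(\mathcal C)$. When $\bar\alpha>0$, the LATE is $\tau=E[Y(1)-Y(0)\mid\mathcal C]$.

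Fix a level $a\in(0,1/4)$ and let $z=\Phi^{-1}(1-a)$ and $\underline p=\min(p,1-p)$. Constants $C$ depend only on $(a,p)$ and may change from line to line. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, and set

$$H=\frac{Z-p}{p(1-p)},\qquad S=2D-1,\qquad R_t=Y-tD\quad(t\in[-1,1]).$$

Since $Z$ affects $W$ only for compliers, every bounded measurable $g$ satisfies

$$E[Hg(W)]=E\big[1_{\mathcal C}\{g(X,1,Y(1))-g(X,0,Y(0))\}\big].\tag{1}$$

In particular $\psi_P(t):=E[HR_t]=\bar\alpha(\tau-t)$. The hypothesis that the LATE is at most $t$ is

$$\mathcal P_t=\{Q\in\mathcal P:\psi_Q(t)\le0\}.$$

It includes distributions without compliers. This places no extra restriction on a test, because they are total variation limits of members of $\mathcal P_t$ that have compliers.

A lower confidence bound $\hat\tau_L$ is *honest* if $Q(\hat\tau_L>\tau(Q))\le a$ for all $Q\in\mathcal P$ with compliers. In that case $1\{\hat\tau_L>t\}$ is a level-$a$ test of $\mathcal P_t$. Upper bounds $\hat\tau_U$ are obtained by replacing $Y$ with $1-Y$ and changing the sign of the result. Two honest bounds form an interval with coverage at least $1-2a$.

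### 2.1 Valid transformations of the data

Which functions of the data can take the place of the residual in a test about the LATE?

**Proposition 1 (Characterization of valid scores).** *Let $t\in(-1,1]$ and let $g$ be bounded and measurable. Then $E_Q[Hg(W)]\le0$ for all $Q\in\mathcal P_t$ if and only if, for some $\lambda\ge0$,*

$$g(x,1,y_1)-g(x,0,y_0)\le\lambda(y_1-y_0-t)\quad\text{for all }x,y_1,y_0 .$$

For $|t|<1$, a weighted residual $w(X)(R_t-m(X))$ meets this condition only if $w$ is constant. But the condition allows us to lower treated residuals and raise untreated ones. For measurable $m(X)\in[-1,2]$ and $q(W)\in[0,\infty]$, define the *capped residual*

$$f_t^{m,q}(W)=S\min\{S(R_t-m(X)),\,q(W)\},$$

and let $\mathcal F_t$ be the class of these functions. Since $R_t\in[-1,2]$, they are bounded by $3$ in absolute value.

The cost of capping depends on the *posterior compliance probability* $c(W)=P(\mathcal C\mid X,D,Y)$. Let $p_1=p$ and $p_0=1-p$. Compliers have $D=Z$, so (1) gives

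$$b(W):=E[H\mid W]=S\,c(W)/p_D .$$

Thus $c$ is identified by a regression of $Z$ on $W$. Because $E[H\mid X]=0$,

$$E[Hf_t^{m,q}]=\psi_P(t)-E\big[|b|\,\{S(R_t-m)-q\}_+\big].\tag{2}$$

Capping therefore never raises the mean of the score, and it is free where $c=0$.

The *capped test* rejects $\mathcal P_t$ when

$$T(f):=\sum_iH_if(W_i)-z\Big(\sum_iH_i^2f(W_i)^2\Big)^{1/2}>K,\tag{3}$$

where $K=K(a,p)$ is the constant from Lemma A.1. By (2) and that lemma, the test has level $a$ for every $n$ and every $f\in\mathcal F_t$. The constant $K$ is negligible to first order, and we make no attempt to optimize it.

### 2.2 The power envelope

Let $\beta_n(P,t)$ be the supremum of the power against $P$ over all level-$a$ tests of $\mathcal P_t$, including randomized ones. Define

$$\rho(P,t)=\sup_{f\in\mathcal F_t}\frac{E[Hf]}{E[H^2f^2]^{1/2}},\qquad \nu(P,t)=\inf_{f\in\mathcal F_t}E[H^2f^2].$$

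With $\omega(W)=E[H^2\mid W]$, also let

$$k(W)=\frac{|b(W)|}{\omega(W)}=\frac{p(1-p)\,c(W)}{p_D(1-c(W))+(1-p_D)\,c(W)} .$$

This is increasing in $c$, and equals $c/2$ when $p=1/2$.

**Theorem 1 (Power envelope for the LATE).** *For every $n$, every $t\in[-1,1]$, and every $P\in\mathcal P$ with $\psi_P(t)>0$ and $\nu(P,t)>0$,*

$$\Big|\beta_n(P,t)-\Phi\big(\sqrt n\,\rho(P,t)-z\big)\Big|\le\frac{C}{\sqrt{n\,\nu(P,t)}} .$$

*The same bound holds for the supremum of the power over capped tests.*

*If $\rho<\underline p\sqrt\nu/6$, the supremum defining $\rho$ is attained by*

$$f=S\min\{S(R_t-m(X)),\ k(W)/\lambda\},\tag{4}$$

*for a function $m$ and a scalar $\lambda>0$ that satisfy*

$$E[H^2f\mid X]=0,\qquad E[Hf]=\lambda E[H^2f^2].\tag{5}$$

The restriction in the last part only excludes alternatives against which the envelope is already within $C/\sqrt{n\nu}$ of one.

The effective sample size $n\nu$ is tied to the number of compliers. Write $f_d=f(X,d,Y(d))$. A complier contributes $f_1^2/p+f_0^2/(1-p)\ge(f_1-f_0)^2$ to $E[H^2f^2]$, and $f_1-f_0\le Y(1)-Y(0)-t$. Hence

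$$\nu(P,t)\ge\bar\alpha\,E\big[(Y(1)-Y(0)-t)_-^2\mid\mathcal C\big].\tag{6}$$

This holds for any distribution of potential outcomes that generates $P$. One such distribution makes $Y(1)$ and $Y(0)$ independent among compliers given $X$. So if treated and untreated complier outcomes overlap enough to keep the last expectation away from zero, the error in Theorem 1 is $O((n\bar\alpha)^{-1/2})$. That includes the weak-instrument regime $\bar\alpha\asymp n^{-1/2}$ of Staiger and Stock (1997).

### 2.3 Efficiency bounds for confidence intervals

Call $P$ *nondegenerate* if $\bar\alpha>0$ and the compliers' two potential outcomes are not both functions of $X$. Then $|\tau|<1$, and $\nu(P,\tau)>0$ by (6).

For a set $A$ of values of $W$, let $f_t^{m,A}$ be the capped residual with $q=0$ on $A$ and $q=\infty$ elsewhere. Its second moment is

$$\Sigma(A,m,t)=E\Big[H^2\big\{(R_t-m)^2\,1_{A^c}+(S(R_t-m))_-^2\,1_A\big\}\Big].$$

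Let $\mathcal N=\{w:c(w)=0\}$ be the complier-free region, and define

$$V=\inf_m\frac{\Sigma(\emptyset,m,\tau)}{\bar\alpha^2},\qquad V_L=\inf_m\frac{\Sigma(\mathcal N,m,\tau)}{\bar\alpha^2}.$$

Let $V_U$ be $V_L$ computed for the outcome $1-Y$.

The first infimum is attained at $m^*(X)=(1-p)E[R_\tau\mid X,Z=1]+pE[R_\tau\mid X,Z=0]$, and $V$ is the semiparametric bound of Frölich (2007). Write $R^*=R_\tau-m^*(X)$ for the corresponding residual.

**Theorem 2 (Efficiency bounds for honest inference).** *Fix a nondegenerate $P\in\mathcal P$ and $h>0$. Then $\beta_n(P,\tau-h/\sqrt n)\to\Phi(h/\sqrt{V_L}-z)$. In particular, every sequence of honest lower bounds satisfies*

$$\limsup_{n\to\infty}P\big(\hat\tau_L>\tau-h/\sqrt n\big)\le\Phi\big(h/\sqrt{V_L}-z\big).\tag{7}$$

*The symmetric statement holds for upper bounds with $V_U$. Moreover:*

*(i) $V_L\le V$, with strict inequality if and only if $P(W\in\mathcal N,\,SR^*>0)>0$;*

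*(ii) $V_U\le V$, with strict inequality if and only if $P(W\in\mathcal N,\,SR^*<0)>0$;*

*(iii) $V_L+V_U\le2V-E[(HR^*)^21_{\mathcal N}]/\bar\alpha^2$.*

The efficient Wald bound has limiting probability $\Phi(h/\sqrt V-z)$ in (7). The usual interval therefore attains both limits at $P$ exactly when $R^*=0$ almost surely on $\mathcal N$.

In particular, if $c>0$ almost surely, there is no first-order gain at a fixed distribution. Gains from small but positive compliance are described by Theorems 1 and 4, which allow $P$ to depend on $n$.

## 3 Inference with Estimated Caps

The optimal cap depends on $P$. We therefore split the data into a training sample of size $n_0$ and an evaluation sample of size $n_1=n-n_0$. Training averages and frequencies are denoted by $\mathbb E_0$ and $\mathbb P_0$. Given any $(\hat m,\hat q)$ computed from the training sample, we calculate $T$ on the evaluation sample and set

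$$\hat\tau_L=\inf\{t\in[-1,1]:T(f_t^{\hat m,\hat q})\le K\},\tag{8}$$

with $\inf\emptyset=1$. The upper bound is constructed in the same way from $1-Y$.

**Proposition 2 (Validity with any learner).** *The bounds $\hat\tau_L$ and $\hat\tau_U$ are honest at every sample size, however $(\hat m,\hat q)$ are trained.*

The two bounds use different scores, so they can cross. We then read the interval as empty, an event that is included in the error probability $2a$.

### 3.1 Attaining the efficiency bounds

Consistent estimation of $\mathcal N$ is not enough for efficiency. By (2), wrongly capping a complier mass of order $n^{-1/2}$ can already cause a first-order loss. We avoid this by using the coarsest description of $\mathcal N$ that captures nearly all of the gain.

A *cell of level $j\ge0$* is the product of a value of $D$ and a dyadic cube of side $2^{-j}$ in $(x,y)$. The $M_j$ cells of level $j$ partition the range of $W$. Let $J$ be the largest level with $M_J\le n_0^{1/8}$, or zero if there is none. Given $\varepsilon>0$, we proceed as follows.

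1. For $j\le J$, let $\hat{\mathcal N}_j$ be the union of the level-$j$ cells $A$ with $\mathbb E_0[HS1_A]\le n_0^{-1/4}$.
2. Let $\hat t$ be the training Wald estimate, truncated to $[-1,1]$ and set to zero if undefined. Let $\hat\Sigma_j$ be the minimum of the training analogue of $\Sigma(\hat{\mathcal N}_j,m,\hat t)$ over functions $m$ that are constant on dyadic cubes of side $2^{-J}$.
3. Let $\hat\jmath$ be the smallest $j$ with $\hat\Sigma_j\le(1+\varepsilon)\hat\Sigma_J$. Use its minimizer $\hat m$, and set $\hat q=0$ on $\hat{\mathcal N}_{\hat\jmath}$ and $\hat q=\infty$ elsewhere.

**Theorem 3 (Attainment without rate conditions).** *Fix $\varepsilon>0$, and let $n_0\to\infty$ with $n_0/n\to0$. Fix a nondegenerate $P\in\mathcal P$ for which $\mathcal N$ agrees with a relatively open set up to a $P$-null set. Then*

$$\frac{\sqrt n\,(\hat\tau_L-\tau)}{\hat V_L^{1/2}}\xrightarrow{d}N(-z,1)$$

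*for random variables $\hat V_L$ that satisfy*

$$V_L-o_P(1)\le\hat V_L\le\min\{(1+\varepsilon)V_L,\,V\}+o_P(1).$$

*The symmetric statement holds for $\hat\tau_U$ and $V_U$.*

The condition on $\mathcal N$ holds if $W$ has finite support, if the boundary of $\mathcal N$ is null, or if $P(\mathcal N)=0$. Coverage is uniform over $\mathcal P$, but the efficiency statement is pointwise in $P$. The tuning sequences are chosen for a short proof and are not recommendations for small samples. The tolerance $\varepsilon$, however, cannot be removed.

**Proposition 3 (Necessity of a tolerance).** *No sequence of honest lower bounds satisfies $P(\hat\tau_L>\tau-1/\sqrt n)\to\Phi(1/\sqrt{V_L}-z)$ at every $P$ covered by Theorem 3.*

### 3.2 Optimal length when compliance is rare

We now allow compliance to be arbitrarily rare, and we no longer need it to vanish anywhere. Suppose that we have a real-valued score $s(X)$ meant to rank units by compliance, and a classifier $\tilde d(X)\in\{0,1\}$ meant to predict $D$. Both may come from any algorithm trained on independent data, and we treat them as fixed. Define

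$$e=P(D\ne\tilde d(X)),\qquad \Gamma(u)=E[\alpha(X)1\{s(X)\le u\}]+\sqrt{P(s(X)>u)/n},$$

$$\Delta_n(s,\tilde d)=\frac1{\bar\alpha}\Big(\sqrt{e/n}+\inf_{u\in[-\infty,\infty]}\Gamma(u)\Big).$$

Let $\Delta_n^*$ be the value at $s=\alpha$ and the classifier with the smallest error $e^*$. It depends only on $n$, $p$ and the *first stage*, by which we mean the distribution of $(X,D(0),D(1))$.

To build an interval, take $n_0=\lfloor n/2\rfloor$ and let $\hat u$ minimize

$$\hat\Gamma(u)=\mathbb E_0\big[H(D-\tilde d(X))1\{s(X)\le u\}\big]+\sqrt{\mathbb P_0(s(X)>u)/n}.$$

In (8), use $(\hat m,\hat q)=(0,\infty)$ where $s(X)>\hat u$, and $(\hat m,\hat q)=(2-3\tilde d(X),\,0)$ elsewhere.

**Theorem 4 (Optimal length for a given first stage).** *Let $n\ge2$.*

*(i) For every $(s,\tilde d)$ and every $P\in\mathcal P$ with $\bar\alpha>0$, this interval has expected length at most $C\min\{1,\Delta_n(s,\tilde d)\}$.*

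*(ii) Take any first stage with $\bar\alpha>0$, and let the potential outcomes be fair coins that are independent of each other and of everything else. At this distribution, every interval with coverage $1-2a$ over $\mathcal P$ has expected length at least $C^{-1}\min\{1,\Delta_n^*\}$.*

So $\min\{1,\Delta_n^*\}$ is the optimal order of expected length at each first stage, in the worst case over outcome distributions. There are no logarithmic factors, and the constants do not depend on the dimension of $X$.

The quantity $\Delta_n^*$ is of smaller order than the Wald rate $1/(\bar\alpha\sqrt n)$ if and only if two conditions hold. First, all but a mass $o(n^{-1/2})$ of compliers must lie in a covariate region of vanishing probability. Second, treatment receipt must be predictable, in the sense that $e^*\to0$. Without always-takers we have $e^*\le\bar\alpha$, so the second condition is automatic when take-up is rare.

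## 4 Illustration

We evaluate the bounds analytically in three designs with $p=1/2$.

**A group without compliers.** Let outcomes be independent fair coins. A share $\pi$ of the population belongs to a group with positive compliance. The remainder forms a second group with always-taker share $\theta$ and never-taker share $1-\theta$. The optimal $m$ in the second group is $1-\theta$, and

$$V_L/V=V_U/V=\pi+2(1-\pi)\,\theta(1-\theta).$$

For $\pi=0.25$ and $\theta=0.05$, the ratio is $0.32$, which corresponds to intervals that are $43\%$ shorter on average in the limit. Discarding the second group would give the ratio $\pi$. By Theorem 2, no honest interval achieves this when $0<\theta<1$.

**No covariates.** Let $Y(1)=Y(0)$ be uniform on $[0,1]$. Units with $Y(0)\le1/2$ comply, and the rest are never-takers. Then $\mathcal N=\{D=0,\,Y>1/2\}$ up to a null set, so $V_L=V$ and $V_U=V/8$. Compliance weighting has nothing to work with here, yet the variance for the upper bound falls by a factor of eight.

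**A weak instrument.** Let outcomes be independent fair coins, let $X$ be uniform on $[0,1]$, and let $\alpha(x)=\min\{1,1/(nx^2)\}$. Compliance is positive everywhere, and $\bar\alpha\asymp n^{-1/2}$, so the Wald rate does not tend to zero. Retaining $\{X<x_0\}$ for $x_0\ge n^{-1/2}$ gives $\Gamma=(1/x_0-1)/n+\sqrt{x_0/n}$, which is smallest at $x_0\asymp n^{-1/3}$.

If all non-compliers are never-takers, the optimal length is of order $n^{-1/6}$. If they are instead split evenly between always-takers and never-takers at each $x$, then $e^*=1/2$ and no honest interval has vanishing expected length. The two cases have the same compliance score.

## 5 Conclusion

In randomized experiments with bounded outcomes and no defiers, compliance information can improve inference on the LATE without any restriction on effect heterogeneity. The best use of it is to cap residuals from one side according to the posterior probability of compliance. We derived the resulting power envelope, the efficiency bounds it implies, and the optimal order of interval length for a given first stage.

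Our feasible procedures approach the sharp constants at fixed distributions whose complier-free region is open up to a null set. They attain the optimal rate when given a sufficiently good compliance ranking and treatment classifier. We have not determined the best constants that a single procedure can achieve along drifting sequences of distributions.

# Appendix

## A General Results for Bounded Scores

We use the Berry–Esseen theorem in the following form. If iid centered summands are bounded by $M$ and their sum has standard deviation $r$, then the distribution function of the standardized sum is uniformly within $M/r$ of $\Phi$. Set $B=3/\underline p$, so that $|Hf|\le B$ for all capped residuals.

**Lemma A.1.** *There is a constant $K=K(a,p)>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be iid with $|\xi_i|\le B$, mean $\mu$ and $r^2=nE\xi_1^2$. Let $T=\sum\xi_i-z(\sum\xi_i^2)^{1/2}$.*

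*(i) If $\mu\le0$, then $P(T>K)\le a$.*

*(ii) If $\mu>0$, then $P(T>K)\ge\Phi(n\mu/r-z)-C/r$.*

*Proof.* Let $T_0$ and $r_0$ be the same quantities for $\xi_i^0=\xi_i-\mu$. The triangle inequality gives $|T-T_0-n\mu|\le z\sqrt n|\mu|$. We first show that, for $r_0>0$,

$$\sup_x|P(T_0>x)-\Phi(-z-x/r_0)|\le C_0/r_0\tag{9}$$

for some $C_0=C_0(a,p)$. We may assume that $r_0$ is large.

The sum $\Omega=\sum(\xi_i^0)^2$ has variance at most $4B^2r_0^2$. So $|\Omega-r_0^2|\le r_0^{3/2}$ outside an event of probability at most $4B^2/r_0$. When this inequality holds,

$$\Big|\sqrt\Omega-r_0-\frac{\Omega-r_0^2}{2r_0}\Big|=\frac{(\sqrt\Omega-r_0)^2}{2r_0}\le\frac{(\Omega-r_0^2)^2}{2r_0^3}\le\frac12 .$$

Then $T_0+zr_0$ is within $z/2$ of $\sum\xi_i^0-z(\Omega-r_0^2)/(2r_0)$. The latter is a sum of bounded, centered iid terms, and its standard deviation is within $zB$ of $r_0$. The Berry–Esseen theorem gives (9).

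(i) If $n\le z^2$, then $T\le0$ by Cauchy–Schwarz. Otherwise $T\le T_0$. Let $\phi$ be the normal density, $r^*=C_0/\phi(z+1)$ and $K=r^*/\sqrt a$. If $r_0<r^*$, Chebyshev's inequality gives $P(T_0>K)\le r_0^2/K^2\le a$. If $r_0\ge r^*$, then (9) gives

$$P(T_0>K)\le a-\phi(z+1)\min\{1,K/r_0\}+C_0/r_0\le a .$$

(ii) We may assume that $r$ is large. Since $r\le B\sqrt n$, we have $T\ge T_0+n\mu(1-zB/r)$. Put $h=n\mu/r$.

If $r_0\ge r/2$, then (9) and $r_0\le r$ give

$$P(T>K)\ge\Phi\big(h(1-zB/r)-z-2K/r\big)-2C_0/r .$$

This implies the claim, because $h\sup_{u\in[h/2,h]}\phi(u-z)$ is bounded in $h$.

If $r_0<r/2$, then $n\mu\ge n\mu^2/B=(r^2-r_0^2)/B\ge r^2/(2B)$. Since $E|T_0|\le(1+z)r$, Markov's inequality gives $P(T\le K)\le C/r$. ∎

The next lemma is the characterization of Kitagawa (2015), applied conditionally on $X$.

**Lemma A.2.** *A distribution $Q$ of $(Z,W)$ with $Y\in[0,1]$ belongs to $\mathcal P$ if $E_Q[H\mid X]=0$ and $S\,E_Q[H\mid W]\ge0$ almost surely.*

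*Proof.* The first condition says that $Q(Z=1\mid X)=p$. Let $\mu_{jd}(\cdot)=Q(Y\in\cdot\,,D=d\mid Z=j,X)$. The second condition says that $\mu_{11}\ge\mu_{01}$ and $\mu_{00}\ge\mu_{10}$.

Given $X$, create always-takers with $Y(1)$ distributed according to $\mu_{01}$, and never-takers with $Y(0)$ distributed according to $\mu_{10}$. Set their other potential outcome to zero. The measures $\mu_{11}-\mu_{01}$ and $\mu_{00}-\mu_{10}$ both have the remaining mass. Assign it to compliers, drawing $Y(1)$ and $Y(0)$ independently from the normalized measures. This population generates $Q$. ∎

The following maximal inequalities are standard. Here $\mathbb E_n$ denotes an average of $n$ iid draws.

**Lemma A.3.** *(i) Suppose that bounded measurable functions $g_\theta$, indexed by a bounded interval $I\ni\theta_0$, satisfy $|g_\theta-g_{\theta'}|\le F|\theta-\theta'|$. Then*

$$E\sup_{\theta\in I}|(\mathbb E_n-E)(g_\theta-g_{\theta_0})|\le|I|\sqrt{E[F^2]/n}.$$

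*(ii) If the sets $A_u$ are upper level sets of one measurable function, or lower level sets of one measurable function, then*

$$E\sup_u\{(\mathbb E_n-E)[\xi1_{A_u}]\}^2\le16E[\xi^2]/n .$$

*Proof.* For (i), write $g_\theta-g_{\theta_0}$ as the integral of its almost-everywhere derivative $\dot g$, where $|\dot g|\le F$. The supremum is at most $\int_I|(\mathbb E_n-E)\dot g_\theta|\,d\theta$, and we take expectations.

For (ii), symmetrization costs a factor of four. Conditionally on the data, the symmetrized process consists of partial sums of independent centered terms. Doob's inequality costs another factor of four. ∎

## B Proofs

**Proof of Proposition 1.** Sufficiency follows from (1). For necessity, let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points

$$\big(y_1-y_0-t,\ g(x,1,y_1)-g(x,0,y_0)\big).$$

By (1), each point of $\mathcal K$ equals $(\psi_Q(t),E_Q[Hg])$ for a population of compliers. So $\mathcal K$ does not meet the quadrant $\{(u,v):u<0<v\}$. Separation gives $\lambda,\gamma\ge0$, not both zero, with $\gamma v\le\lambda u$ on $\mathcal K$. Since $t>-1$, the set $\mathcal K$ contains a point with $u<0$. Hence $\gamma>0$, and we divide by it. ∎

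**Proof of Theorem 1.** Write $\delta=(n\nu)^{-1/2}$ and $h=\sqrt n\rho$. We have $\rho>0$ because $\psi_P(t)>0$. By Lemma A.1, capped tests have level $a$, and the supremum of their power is at least $\Phi(h-z)-C\delta$. It remains to prove (4), (5) and the upper bound.

*Step 1: a least-squares problem.* Let $\lambda_0=\underline p/6$. We minimize

$$G(\lambda,m)=E\big[\omega\,\{k-\lambda S(R_t-m(X))\}_+^2\big]$$

over $\lambda\in[0,\lambda_0]$ and $m$. For $\lambda>0$ and $f$ as in (4),

$$\omega S\{k-\lambda S(R_t-m)\}_+=b-\lambda\omega f.\tag{10}$$

This quantity vanishes wherever $f\ne R_t-m$.

Fix $\lambda>0$. Conditionally on $X$, the objective is convex and continuously differentiable in the number $m$. By (10) and $E[b\mid X]=0$, its derivative is $-2\lambda^2E[\omega f\mid X]$. Since $f\ge0$ at $m=-1$ and $f\le0$ at $m=2$, the derivative has a zero in $[-1,2]$. The smallest zero is measurable in $X$, minimizes $G(\lambda,\cdot)$, and gives $E[H^2f\mid X]=0$.

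The function $G$ is Lipschitz in $\lambda$, uniformly in $m$, so a joint minimizer $(\lambda,m)$ exists. At $\lambda=0$ the objective does not depend on $m$ and has right derivative $-2\psi_P(t)<0$. Thus $\lambda>0$. By (10),

$$-\tfrac12\partial_\lambda G=E[(b-\lambda\omega f)(R_t-m)]=E[(b-\lambda\omega f)f]=E[Hf]-\lambda\sigma^2,\tag{11}$$

where $\sigma^2=E[H^2f^2]\ge\nu$. At the minimizer, (11) is nonnegative, and it is zero if $\lambda<\lambda_0$.

If $\lambda=\lambda_0$, then $\rho\ge\lambda_0\sigma\ge\lambda_0\sqrt\nu$. In that case $h\ge\lambda_0/\delta$, so $\Phi(h-z)\ge1-C\delta$ and the upper bound is trivial. From now on let $\lambda<\lambda_0$, so that (5) holds.

*Step 2: the least favorable distribution.* Let $\xi=\lambda Hf$. Then $|\xi|\le\eta:=\lambda B\le1/2$ and $E\xi=E\xi^2=\lambda^2\sigma^2$. Define

$$\frac{dQ}{dP}=\frac{1-\xi}{1-E\xi}.$$

Up to positive factors, $E_Q[H\mid X]$ equals $-\lambda E[H^2f\mid X]=0$, and $E_Q[H\mid W]$ equals $b-\lambda\omega f$. By (10) and Lemma A.2, $Q\in\mathcal P$. Also $\psi_Q(t)=E_Q[H(R_t-m)]$ is proportional to (11), which is zero. Hence $Q\in\mathcal P_t$.

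For any $f'\in\mathcal F_t$, applying (2) under $Q$ gives $E_Q[Hf']\le0$. Therefore

$$E[Hf']\le\lambda E[H^2ff']\le\lambda\sigma\,E[H^2f'^2]^{1/2},$$

with equality at $f'=f$. So $f$ attains the supremum, and $\rho=\lambda\sigma$. It follows that

$$E\xi=E\xi^2=\rho^2,\qquad \rho\le\eta\le Bh\delta .$$

*Step 3: the Neyman–Pearson bound.* We may assume that $\delta$ is small and $h^2\delta\le1$, since the upper bound is otherwise trivial. Then $\eta\le B\sqrt\delta$ is small as well. The log likelihood ratio satisfies

$$\ell=\log\frac{dP}{dQ}=\xi+\frac{\xi^2}2-\rho^2+O\big(\eta(\xi^2+\rho^2)\big),\qquad|\ell|\le C\eta .$$

Thus $E_P\ell=\frac12\rho^2(1+O(\eta))$, and

$$E_Q\ell=\frac{E_P\ell-E_P[\xi\ell]}{1-\rho^2}=-\tfrac12\rho^2(1+O(\eta)).$$

The variance of $\ell$ is $\rho^2(1+O(\eta))$ under both distributions.

So $\Lambda=\sum_i\ell_i/h$ has mean $h/2+O(h^2\delta)$ under $P$ and mean $-h/2+O(h^2\delta)$ under $Q$. In both cases its standard deviation is $1+O(h\delta)$, and the Berry–Esseen error is $O(\eta/h)=O(\delta)$. For a sufficiently large $C$, the threshold $y=z-h/2-C(1+h^2)\delta$ therefore satisfies $Q(\Lambda>y)\ge a$.

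Every valid test has size at most $a$ under $Q$. By the Neyman–Pearson lemma,

$$\beta_n(P,t)\le P(\Lambda>y)\le\Phi\big(h-z+C(1+h^2)\delta\big)+C\delta\le\Phi(h-z)+C\delta .$$

The last step uses that $(1+h^2)\sup_{u\ge h}\phi(u-z)$ is bounded over $h\ge0$. ∎

**Proof of Theorem 2.** Let $t_n=\tau-h/\sqrt n$. Capped residuals are $1$-Lipschitz in $t$, so $\nu(P,t_n)\to\nu(P,\tau)>0$. By Theorem 1, it suffices to show that $\sqrt n\rho(P,t_n)\to h/\sqrt{V_L}$.

By (2), $E[Hf_{t_n}^{m,\mathcal N}]=\bar\alpha h/\sqrt n$ for every $m$. The corresponding second moment tends to $\Sigma(\mathcal N,m,\tau)$. Optimizing over $m$ gives $\liminf\sqrt n\rho(P,t_n)\ge h/\sqrt{V_L}$.

Conversely, take any $f_n=f_{t_n}^{m_n,q_n}$ with $E[Hf_n]>0$, and let $\zeta_n=|f_n-(R_{t_n}-m_n)|\le3$. By (2),

$$E[Hf_n]\le\bar\alpha h/\sqrt n,\qquad E[|b|\zeta_n]\le\bar\alpha h/\sqrt n .$$

Since $|b|>0$ off $\mathcal N$, we have $\zeta_n1_{\mathcal N^c}\to0$ in probability. On $\mathcal N$, we have $|f_n|\ge(S(R_{t_n}-m_n))_-$ because $q_n\ge0$. Bounded convergence gives

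$$E[H^2f_n^2]\ge\Sigma(\mathcal N,m_n,\tau)-o(1)\ge\bar\alpha^2V_L-o(1).$$

This proves the limit, and (7) follows.

For (i), note that

$$\Sigma(\mathcal N,m^*,\tau)=\bar\alpha^2V-E[H^2(SR^*)_+^21_{\mathcal N}].\tag{12}$$

Hence $V_L\le V$, strictly if the last term is positive. If that term is zero, then $f_\tau^{m^*,\mathcal N}=R^*$ almost surely. Conditionally on $X$, the objective $\Sigma(\mathcal N,m,\tau)$ is convex in $m$, with derivative $-2E[H^2f_\tau^{m,\mathcal N}\mid X]$. At $m^*$ this equals $-2E[H^2R^*\mid X]=0$. So $m^*$ is optimal and $V_L=V$.

Replacing $Y$ by $1-Y$ leaves $\mathcal N$ and $V$ unchanged, up to the reflection in $y$, and reverses the sign of $R^*$. This gives (ii). Adding (12) to its reflected version gives (iii). ∎

**Proof of Proposition 2.** If $\hat\tau_L>\tau$, then $T(f_\tau^{\hat m,\hat q})>K$. Conditionally on the training sample, this has probability at most $a$ by (2) and Lemma A.1(i). The upper bound is symmetric. ∎

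**Proof of Theorem 3.** Let $\gamma(A)=E[HS1_A]=E[|b|1_A]$, and let $\mathcal N_j$ be the union of the level-$j$ cells with $\gamma(A)=0$. These sets increase in $j$ and lie in $\mathcal N$ up to null sets. Every relatively open set is a union of cells. So the assumption on $\mathcal N$ gives $P(\mathcal N_j\triangle\mathcal N)\to0$.

*Step 1: the selected cells.* The average $\mathbb E_0[HS1_A]$ has variance at most $CP(A)/n_0$. By Chebyshev's inequality and a union bound, it is within $n_0^{-1/4}$ of $\gamma(A)$ for all cells of level at most $J$, except with probability at most $C(J+1)n_0^{-1/2}\to0$.

Consequently, for each fixed $j$, we have $\hat{\mathcal N}_j=\mathcal N_j$ with probability tending to one. Also, with probability tending to one,

$$\mathcal N_J\subset\hat{\mathcal N}_J,\qquad\gamma(\hat{\mathcal N}_J)\le2M_Jn_0^{-1/4}\to0 .$$

Since $|b|>0$ off $\mathcal N$ and $J\to\infty$, it follows that $P(\hat{\mathcal N}_J\triangle\mathcal N)\to0$ in probability.

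*Step 2: the selected level.* Consider sets $A$ that are unions of level-$J$ cells, and functions $m$ that are constant on level-$J$ cubes. On each cell, the integrand of $\Sigma(A,m,t)$ is $H^2\chi(Y-\theta)$. Here $\theta=tD+m\in[-2,3]$ is a constant, and $\chi(u)$ is one of $u^2$, $u_+^2$ and $u_-^2$. Applying Lemma A.3(i) cell by cell shows that the training analogue of $\Sigma$ has error $O_P(M_J/\sqrt{n_0})=o_P(1)$, uniformly over all such $(A,m)$ and all $t$.

The function $\Sigma$ is Lipschitz with respect to $P(A\triangle A')+E|m-m'|+|t-t'|$. Dyadic step functions are dense in $L^1$, and $\hat t$ is consistent. Therefore, in probability,

$$\hat\Sigma_J\to\bar\alpha^2V_L>0,\qquad\hat\Sigma_j\to\Sigma_j:=\inf_m\Sigma(\mathcal N_j,m,\tau)\quad\text{for fixed }j .$$

Moreover $\bar\alpha^2V_L\le\Sigma_j\le\bar\alpha^2V$ and $\Sigma_j\to\bar\alpha^2V_L$.

Choose $j^*$ with $\Sigma_{j^*}<(1+\varepsilon)\bar\alpha^2V_L$. With probability tending to one, $\hat\jmath\le j^*$. By Step 1, we then also have $\hat{\mathcal N}_{\hat\jmath}=\mathcal N_{\hat\jmath}$ with probability tending to one, so that the capped region contains *no* compliers. The variable

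$$\hat V_L=\Sigma(\hat{\mathcal N}_{\hat\jmath},\hat m,\tau)/\bar\alpha^2=\hat\Sigma_{\hat\jmath}/\bar\alpha^2+o_P(1)$$

satisfies the stated inequalities.

*Step 3: test inversion.* Condition on a training sample for which the capped region contains no compliers, and write $f_t=f_t^{\hat m,\hat q}$. By (2), $E[Hf_t]=\bar\alpha(\tau-t)$ for all $t$. With $\mathbb E_1$ denoting evaluation averages,

$$T(f_t)/\sqrt{n_1}=\sqrt{n_1}\,\bar\alpha(\tau-t)+\mathbb G(t)-z\hat\sigma(t),$$

where $\mathbb G(t)=\sqrt{n_1}(\mathbb E_1-E)[Hf_t]$ and $\hat\sigma^2(t)=\mathbb E_1[H^2f_t^2]$.

The following bounds hold uniformly over such training samples. The function $\hat\sigma$ is bounded and Lipschitz. By Lemma A.3(i), $\sup_t|\mathbb G(t)|=O_P(1)$ and

$$E\sup_{|t-\tau|\le u}|\mathbb G(t)-\mathbb G(\tau)|\le Cu .$$

Since $|\tau|<1$, it follows that $\hat\tau_L-\tau=O_P(n^{-1/2})$. By continuity, $T(f_{\hat\tau_L})=K$ with probability tending to one. Hence

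$$\sqrt{n_1}\,\bar\alpha(\hat\tau_L-\tau)=\mathbb G(\tau)-z\bar\alpha\hat V_L^{1/2}+o_P(1).$$

The variance of $\mathbb G(\tau)$ is $\bar\alpha^2\hat V_L\ge\nu(P,\tau)>0$, and its summands are bounded. The Berry–Esseen theorem and $n_1/n\to1$ complete the proof. ∎

**Proof of Proposition 3.** Suppose that such a sequence exists. For $j\ge0$, let $X$ equal $x_j=(2^{-j},0,\dots,0)$ with probability $2^{-j-1}$. At $x_j$, let the complier share be $\alpha_j$, with $\alpha_0=1/2$, and split the remainder evenly between always-takers and never-takers. Let the potential outcomes be independent fair coins. Every such distribution has $\tau=0$ and is covered by Theorem 3, and $m=1/2$ attains $V_L$. Put $t_n=-1/\sqrt n$ and $\varphi_n=1\{\hat\tau_L>t_n\}$.

Fix one such $P$ and an index $j$ with $\alpha_j=0$. Let $\varphi_n^*$ be the capped test based on $f_n=f_{t_n}^{1/2,\mathcal N}$. Let $Q_n$ be the distribution constructed in the proof of Theorem 1 for $t=t_n$, and let $L_n=dP^n/dQ_n^n$. By that proof and the proof of Theorem 2, $\log L_n$ converges under $Q_n$ to $N(-h_0^2/2,h_0^2)$, where $h_0=V_L^{-1/2}$. In particular $P^n$ is contiguous to $Q_n^n$.

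Let $L^*$ be the limiting $(1-a)$-quantile of $L_n$, and let $\varphi_n^0=1\{L_n>L^*\}$. Both $\varphi_n$ and $\varphi_n^*$ have level $a$ and the same limiting power as $\varphi_n^0$. For either of these tests $\varphi$,

$$E_{Q_n}\big[|\varphi_n^0-\varphi|\,|L_n-L^*|\big]=E_P[\varphi_n^0-\varphi]-L^*E_{Q_n}[\varphi_n^0-\varphi]\le o(1).$$

The limit of $L_n$ is continuous, so $\varphi_n-\varphi_n^*\to0$ in probability under $Q_n$, and hence under $P$.

Now obtain $P_n$ from $P$ by setting $\alpha_j=M/\sqrt n$. All eight values of $(Z,D,Y)$ have positive probability at $x_j$. Thus $\chi^2(P_n,P)=O(1/n)$, and $\varphi_n-\varphi_n^*\to0$ under $P_n$ as well. By (1),

$$E_{P_n}[Hf_n]\le(1-2^{-j-2}M)/\sqrt n .$$

For large $M$, Chebyshev's inequality gives $E_{P_n}\varphi_n^*\le a/4$. So $E_{P_n}\varphi_n\le a/2$ for all large $n$.

Start from $\alpha_j=0$ for all $j\ge1$, and apply this construction successively to $j=1,2,\dots$. With $n^{(0)}=1$, choose increasing sample sizes $n^{(j)}$ so large that $n^{(j-1)}\alpha_j\le a2^{-j}$. Let $P_\infty$ be the resulting distribution. The changes made after step $j$ move the distribution of $n^{(j)}$ observations by at most $n^{(j)}\sum_{i>j}\alpha_i\le a/2$ in total variation. Hence $E_{P_\infty}\varphi_{n^{(j)}}\le a$ for all $j\ge1$. But the assumed limit at $P_\infty$ is strictly greater than $a$, a contradiction. ∎

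**Proof of Theorem 4(i).** We first bound the loss from estimating the threshold. Let $G_1$ be the supremum over $u$ of the absolute error in the first term of $\hat\Gamma(u)$, whose mean is $E[\alpha1\{s\le u\}]$. Lemma A.3(ii) gives $EG_1\le C\sqrt{e/n}$.

Let $G_2=\sup_u\{P(s>u)-2\mathbb P_0(s>u)\}_+$. If $G_2>x>0$, then for some $j\ge0$ a level set with probability in $(2^jx,2^{j+1}x]$ has estimation error above $2^{j-1}x$. Apply Lemma A.3(ii) with $\xi$ the indicator of the union of the upper level sets of probability at most $2^{j+1}x$. This gives

$$P(G_2>x)\le\sum_{j\ge0}\frac{16\cdot2^{j+1}x}{n_0\,4^{j-1}x^2}\le\frac C{nx},$$

and so $E\sqrt{G_2}\le C/\sqrt n$.

For any fixed $u$,

$$\Gamma(\hat u)\le\sqrt2\,\{\hat\Gamma(\hat u)+G_1\}+\sqrt{G_2/n}\le\sqrt2\,\{\hat\Gamma(u)+G_1\}+\sqrt{G_2/n}.$$

Jensen's inequality gives $E\hat\Gamma(u)\le\Gamma(u)$. Therefore

$$E\,\Gamma(\hat u)\le C\{\bar\alpha\Delta_n(s,\tilde d)+1/n\}.\tag{13}$$

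Now condition on the training sample. By the choice of $\hat m$, the residual $f_t=f_t^{\hat m,\hat q}$ vanishes for all $t$ unless $s(X)>\hat u$ or $D\ne\tilde d(X)$. That event has probability at most $v=P(s>\hat u)+e$. By Lemma A.3(i) and Jensen's inequality,

$$E\sup_t|(\mathbb E_1-E)[Hf_t]|+E\sup_t\sqrt{\mathbb E_1[H^2f_t^2]/n_1}\le C\sqrt{v/n}.$$

Since $E[|b|\mid X]=2\alpha(X)$, equation (2) gives

$$E[Hf_t]\ge\bar\alpha(\tau-t)-6E[\alpha1\{s\le\hat u\}].$$

If $\hat\tau_L<\tau$, then $T(f_{\hat\tau_L})\le K$ by continuity. Combining these facts, we obtain conditionally on the training sample

$$\bar\alpha\,E(\tau-\hat\tau_L)_+\le C\{\Gamma(\hat u)+\sqrt{e/n}+1/n\}.$$

The same holds for $(\hat\tau_U-\tau)_+$. By (13), the expected length is at most $C\{\Delta_n+1/(n\bar\alpha)\}$, and it is also at most $2$.

Finally, each complier is misclassified with probability at least $\underline p$, so $e\ge\underline p\bar\alpha$. Thus $\min\{1,1/(n\bar\alpha)\}\le(n\bar\alpha)^{-1/2}\le C\Delta_n$, which proves the claim. ∎

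**Proof of Theorem 4(ii).** The stated distribution $P$ has $\tau=0$. Choose a constant $\gamma\in(0,1/2]$ so small that $\chi^2(Q,P)\le8\gamma^2/n$ implies that $Q^n$ and $P^n$ are within $(1-4a)/2$ in total variation. For any such $Q\in\mathcal P$ with compliers, the interval contains both $0$ and $\tau(Q)$ with $P$-probability at least $(1-4a)/2$. Its expected length is then at least $\tau(Q)(1-4a)/2$.

We construct one such $Q$ for each term of $\Delta_n^*$. Write $\Gamma^*=\inf_u\Gamma(u)$ for $s=\alpha$.

*Changing complier outcomes.* If $E\alpha^2\le1/n$, let $u=1$. Otherwise choose $u>0$ with $E\min(\alpha,u)^2=1/n$. Let $\theta(x)=\gamma\min\{1,u/\alpha(x)\}$.

At covariate values where always-takers are at least as common as never-takers, raise the compliers' probability of $Y(1)=1$ by $\theta(x)$. Elsewhere, lower their probability of $Y(0)=1$ by $\theta(x)$. Given $(X,Z)$, this changes at most two cells of $(D,Y)$. Each has probability at least $1/4$ and changes by $\alpha\theta$. Hence

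$$\chi^2(Q,P)\le8E[\alpha^2\theta^2]\le8\gamma^2/n,\qquad\tau(Q)=\gamma E\min(\alpha,u)/\bar\alpha .$$

In the first case, $E\min(\alpha,u)=\bar\alpha\ge\Gamma^*$. In the second, $E\min(\alpha,u)$ is at least each of

$$E[\alpha1\{\alpha\le u\}],\qquad uP(\alpha>u),\qquad 1/(nu).$$

The geometric mean of the last two is $\sqrt{P(\alpha>u)/n}$. In both cases, therefore, $\tau(Q)\ge\gamma\Gamma^*/(2\bar\alpha)$.

For every $u$ we have $\bar\alpha\le E[\alpha1\{\alpha\le u\}]+P(\alpha>u)$, so $\Gamma^*\ge\min\{\bar\alpha/2,\sqrt{\bar\alpha/(2n)}\}$. If $e^*\le2\bar\alpha$, it follows that $\min\{1,\sqrt{e^*/n}/\bar\alpha\}\le2\Gamma^*/\bar\alpha$, and the proof is complete.

*Adding hidden compliers.* Suppose that $e^*>2\bar\alpha$. Let $w(x)$ be the smaller of the always-taker and never-taker shares at $x$, and let $\bar w=Ew(X)$. Since $e^*\le\bar w+\bar\alpha$, we have $\bar w\ge e^*/2>\bar\alpha$. Put $\theta=\gamma\min\{1,(n\bar w)^{-1/2}\}$.

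At each $x$, take a mass $\theta w(x)$ of always-takers with $Y(1)=1$ and the same mass of never-takers with $Y(0)=0$. Replace them by compliers with $Y(1)=1$ and $Y(0)=0$. Given $(X,Z)$, two cells of $(D,Y)$ change by $\theta w(X)$, and each has probability at least $w(X)/2$. Thus $\chi^2(Q,P)\le4\theta^2\bar w\le4\gamma^2/n$, while

$$\tau(Q)=\frac{2\theta\bar w}{\bar\alpha+2\theta\bar w}\ge C^{-1}\min\Big\{1,\frac{\sqrt{e^*/n}}{\bar\alpha}\Big\}.$$

The larger of the two values of $\tau(Q)$ is at least $C^{-1}\min\{1,\Delta_n^*\}$. ∎
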